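\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\nx}{{\circ}}
\newcommand{\wnx}{\widehat{\circ}}
\newcommand{\pv}{{\bullet}}
\newcommand{\wpv}{\widehat{\bullet}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\release}{\mathbin{\mathsf{R}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\trigger}{\mathbin{\mathsf{T}}}
\newcommand{\MHT}{\mathrm{MHT}}
\newcommand{\MEL}{\mathrm{MEL}}
\newcommand{\cl}{\mathit{cl}}

\title{Reducing Metric Temporal Formulas into Logic Programs\\
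over Finite Traces: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric temporal equilibrium logic adds timing constraints to Answer Set
Programming. Di\'eguez, Hahn, Schaub and St\'ephan reduce its formulas to logic
programs with auxiliary atoms. Their theorem concerns finite, strictly timed
traces and formulas whose binary temporal operators are either non-metric or
indexed by an interval $[0..n]$.

In this paper, we give a short, self-contained proof of that theorem for the
same programs, with one misprinted rule corrected. On a finite trace, the
recursive rules form a recurrence with exactly one solution, so they amount to
explicit definitions of the auxiliary atoms. Both directions of the theorem
follow together, without a three-valued semantics or a rank function on
formulas. For a slightly modified translation, the same proof covers arbitrary
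intervals and non-strict finite traces.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A description of a dynamic system often has to say both what holds by default
and how soon something must happen. Equilibrium Logic~\citep{pearce97}, the
logical basis of Answer Set Programming (ASP), accounts for defaults. Its metric
extension $\MEL$, built by \citet{becker24} on the metric logic of
Here-and-There ($\MHT$), also accounts for deadlines. For instance,
\begin{equation}\label{eq:example}
  \square(\mathit{alarm}\to\mathit{ring}\until_{\le5}\mathit{reset})
\end{equation}
requires a reset within five time units of every alarm, with a bell ringing in
the meantime.

ASP solvers take rules as input, so nested formulas have to be translated. The
usual method, due to \citet{tseitin68}, names subformulas by fresh atoms called
labels. It was applied to Equilibrium Logic by \citet{cabalar05}, to its
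temporal extension by \citet{cabalar10}, \citet{cabalar18} and
\citet{aguado23}, and to operators that count states by \citet{cabalar20}. Over
timed traces, \citet{becker26} label the subformulas of a language with unary
future operators, and keep these operators inside the rules. \citet{dieguez26}
treat the binary operators too, and leave only references to the current and
the previous state in bodies and heads. Their main result (their Theorem~1)
says that this translation preserves the finite strict models, up to labels,
when the metric binary operators have intervals $[0..n]$.

The difficulty is that the rules are recursive. In~\eqref{eq:example}, the
label of $\mathit{ring}\until_{\le5}\mathit{reset}$ depends on that of
$\nx_2(\mathit{ring}\until_{\le3}\mathit{reset})$, which is not a subformula.
\citet{dieguez26} therefore replace structural induction by induction on a
numerical rank. They also develop a three-valued semantics, import unfolding
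laws from \citet{becker24}, and go through the eight metric operators once for
each inclusion. The non-metric cases are referred to \citet{aguado23}, and the
passage from double implications to rules is left to the reader.

In this paper, we remove the recursion \emph{before} making any induction on
formulas. Whatever values the labels $\ell_\alpha$ and $\ell_\beta$ take, the
rules for all the formulas $\alpha\until_{\le n}\beta$ and their unfoldings,
taken together, compute their labels backwards from the last state. They thus
have a single solution, and are equivalent to the explicit definitions
\[
  \square\bigl(\ell_{\alpha\until_{\le n}\beta}\leftrightarrow
               \ell_\alpha\until_{\le n}\ell_\beta\bigr).
\]
These mention only immediate subformulas, and their correctness is a structural
induction without cases. Every step is an equivalence, so the two inclusions are
proved at once. The non-metric operators are the case $n=\omega$. We work on the
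rules themselves and use nothing beyond the definition of satisfaction.

The ingredients have earlier sources. That well-formed equations over a finite
trace have a unique solution is the principle behind the stream language
\textsc{Lola}~\citep{dangelo05}. Evaluating metric operators by shifting their
intervals is standard in monitoring~\citep{thati05,basin17}. Unfolding laws of
this kind for $\MHT$, and the Boolean and temporal dualities behind our symmetry
argument, appear in \citet{becker24}. Our contribution is to combine these ideas
into a direct equivalence between the program and explicit definitions.

Section~\ref{sec:mht} recalls the logic and Section~\ref{sec:explicit} treats
explicit definitions. Section~\ref{sec:translation} gives the translation,
derives the theorem from two lemmas, and extends it to arbitrary intervals.
Section~\ref{sec:conclusion} concludes. The remaining proofs are given in full
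in Appendix~\ref{sec:proofs}.

\section{Metric Logic of Here-and-There}\label{sec:mht}

We follow \citet{becker24}. An \emph{interval} is a set of consecutive natural
numbers, such as $[m..n]$ or $[m..\omega)$. \emph{Formulas} over an alphabet
$\A$ are built from the atoms in $\A$ and the constants $\bot,\top$ with
$\wedge,\vee,\to$ and the following operators, indexed by intervals: the unary
$\pv_I$, $\wpv_I$, $\nx_I$, $\wnx_I$ (\emph{previous}, \emph{weak previous},
\emph{next}, \emph{weak next}) and the binary $\since_I$, $\trigger_I$,
$\until_I$, $\release_I$ (\emph{since}, \emph{trigger}, \emph{until},
\emph{release}).\footnote{The weak operators and $\top$ are definable. We take
them as primitive because the translation does.} The indices $x$ and ${\le}\,n$
denote $[x..x]$ and $[0..n]$. A \emph{non-metric} operator has index $\Nat$,
which is omitted or written ${\le}\,\omega$. We abbreviate $\alpha\to\bot$ by
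$\neg\alpha$, $\bot\release\alpha$ by $\square\alpha$, and $\neg\nx\top$ by
$\mathsf{F}$. Formulas other than atoms and constants are \emph{compound}.

\paragraph{Semantics.}
A \emph{trace} $\M=(\langle\mathbf{H},\mathbf{T}\rangle,\tau)$ of length
$\lambda$ over $\A$ consists of sets $H_k\subseteq T_k\subseteq\A$ for the
\emph{states} $k\in[0..\lambda)$ and a non-decreasing function
$\tau:[0..\lambda)\to\Nat$ with $\tau(0)=0$. We assume $1\le\lambda<\omega$.
We call $\M$ and $\M^t=(\langle\mathbf{T},\mathbf{T}\rangle,\tau)$ the two
\emph{worlds} of $\M$.

\begin{definition}[Satisfaction]\label{def:sat}
The constants, $\wedge$ and $\vee$ are read classically. Moreover, with $i,j,k$
ranging over states,
\begin{enumerate}
\item $\M,k\models p$ iff $p\in H_k$, for $p\in\A$;
\item $\M,k\models\alpha\to\beta$ iff each world of $\M$ that satisfies $\alpha$
  at $k$ satisfies $\beta$ at $k$;
\item $\M,k\models\nx_I\alpha$ iff $k<\lambda-1$, $\tau(k+1)-\tau(k)\in I$ and
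  $\M,k+1\models\alpha$;
\item $\M,k\models\wnx_I\alpha$ iff $k=\lambda-1$, $\tau(k+1)-\tau(k)\notin I$
  or $\M,k+1\models\alpha$;
\item $\M,k\models\alpha\until_I\beta$ iff for some $j\ge k$ with
  $\tau(j)-\tau(k)\in I$, called a \emph{witness}, $\M,j\models\beta$ and
  $\M,i\models\alpha$ for all $i\in[k..j)$;
\item $\M,k\models\alpha\release_I\beta$ iff for all $j\ge k$ with
  $\tau(j)-\tau(k)\in I$, $\M,j\models\beta$ or $\M,i\models\alpha$ for some
  $i\in[k..j)$.
\end{enumerate}
The clauses for $\pv_I,\wpv_I,\since_I,\trigger_I$ are the mirror images of
3--6. They use the first state in place of the last, $k-1$ in place of $k+1$,
the ranges $j\le k$ and $i\in(j..k]$, and the differences $\tau(k)-\tau(k-1)$
and $\tau(k)-\tau(j)$.
\end{definition}

Satisfaction is \emph{persistent}: $\M,k\models\alpha$ implies
$\M^t,k\models\alpha$. This is built into the clauses for atoms and $\to$, and
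the other clauses preserve it because they are monotone. In particular,
$\neg\alpha$ is true in a world iff $\alpha$ is false in $\M^t$.

\paragraph{Strict Traces and Equilibrium Models.}
A trace is \emph{strict} if $\tau$ is strictly increasing. It is a \emph{model}
of a theory $\Gamma$ if it satisfies all formulas of $\Gamma$ at state $0$. A
model $\M$ is in \emph{equilibrium} if $\M^t=\M$ and no other model $\N$ has
$\N^t=\M$. As in \citet{dieguez26}, only strict traces are admitted in the sets
$\MHT(\Gamma,\lambda)$ of models and $\MEL(\Gamma,\lambda)$ of equilibrium
models of length $\lambda$.

\section{Explicit Definitions}\label{sec:explicit}

Let $\Sigma$ be a set of formulas over $\A$ that is closed under subformulas.
Each compound $\mu\in\Sigma$ receives a fresh atom $\ell_\mu$, its \emph{label}.
Atoms and constants are their own labels. Let $\A_\Sigma$ be $\A$ together with
the fresh atoms. The \emph{projection} $\N|_\A$ of a trace $\N$ over $\A_\Sigma$
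is obtained by deleting the fresh atoms.

For compound $\mu$, let $\mu^\flat$ result from replacing the immediate
subformulas of $\mu$ by their labels. For instance,
$(\alpha\until_I\beta)^\flat$ is $\ell_\alpha\until_I\ell_\beta$. Given $\N$, we
write $\alpha\approx\beta$ if $\alpha$ and $\beta$ have the same truth value at
each state of each world of $\N$.

\begin{definition}[Coherence]
A trace over $\A_\Sigma$ is \emph{coherent} if $\ell_\mu\approx\mu^\flat$ for
all compound $\mu\in\Sigma$.
\end{definition}

The next lemma is the familiar principle of extension by definitions.

\begin{lemma}\label{lem:explicit}
A trace over $\A_\Sigma$ is coherent iff $\ell_\mu\approx\mu$ for all
$\mu\in\Sigma$. Every trace over $\A$ is the projection of exactly one coherent
trace.
\end{lemma}

\section{Translation into Metric Temporal Logic Programs}\label{sec:translation}

A \emph{literal} has one of the forms $a$, $\pv_Ia$, $\wpv_Ia$, possibly
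negated, where $a$ is an atom or a constant. Let $r$ be an implication from a
conjunction of literals (the body) to a disjunction of literals (the head). Then
$\wnx\square r$ is a \emph{dynamic rule}. If $r$ has no temporal operators, $r$
is an \emph{initial rule} and $\square(\mathsf{F}\to r)$ is a \emph{final rule}.
A fact $c$ stands for $\top\to c$, and a \emph{program} is a set of rules.

Call a formula \emph{admissible} if each of its binary temporal operators is
non-metric or has an index ${\le}\,n$ with $n<\omega$. Unary operators may carry
any interval.

\begin{definition}[Closure and translation; \citealp{dieguez26}]\label{def:translation}
For $Q=\until,\release,\since,\trigger$, let $X$ be $\nx,\wnx,\pv,\wpv$,
respectively. The \emph{unfoldings} of $\mu=\alpha\,Q_{\le n}\,\beta$, for
$n<\omega$, are the formulas
\[
  X_x(\alpha\,Q_{\le n-x}\,\beta),\qquad x\in[1..n],
\]
and $Z_\mu$ is the set of their labels. The \emph{closure} $\cl(\varphi)$ of an
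admissible $\varphi$ is the least set containing $\varphi$ and closed under
subformulas and unfoldings. The program $\eta^*(\varphi)$ consists of the rules
in Table~\ref{tbl:rules} for all compound $\mu\in\cl(\varphi)$, where
\begin{align*}
D(c,a,b,Z)&=\{\,b\to c,\ \ c\to b\vee a,\ \ c\to b\vee\textstyle\bigvee Z\,\}
            \cup\{\,a\wedge z\to c\mid z\in Z\,\},\\
C(c,a,b,Z)&=\{\,c\to b,\ \ b\wedge a\to c,\ \ b\wedge\textstyle\bigwedge Z\to c\,\}
            \cup\{\,c\to a\vee z\mid z\in Z\,\}.
\end{align*}
\end{definition}

\begin{table}[ht]
\centering
\caption{The rules for $\mu$, with $c=\ell_\mu$, $a=\ell_\alpha$,
$b=\ell_\beta$ and $n<\omega$. ``Same'' repeats the implications of the dynamic
column, and $c\leftrightarrow b$ stands for $c\to b$ and $b\to c$.}
\label{tbl:rules}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
$\mu$ & dynamic & initial & final\\
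\midrule
$\alpha\wedge\beta$ & $c\to a$,\quad $c\to b$,\quad $a\wedge b\to c$ & same &\\
$\alpha\vee\beta$ & $a\to c$,\quad $b\to c$,\quad $c\to a\vee b$ & same &\\
$\alpha\to\beta$ & $c\wedge a\to b$,\quad $\neg a\to c$,\quad $b\to c$,\quad
   $\top\to a\vee\neg b\vee c$ & same &\\
\midrule
$\pv_I\alpha$ & $c\to\pv_Ia$,\quad $\pv_Ia\to c$ & $\neg c$ &\\
$\wpv_I\alpha$ & $c\wedge\pv_I\top\to\pv a$,\quad $\wpv_Ia\to c$ & $c$ &\\
$\nx_I\alpha$ & $\pv_Ic\to a$,\quad $\pv_I\top\wedge a\to\pv c$,\quad
   $\neg\pv_I\top\to\neg\pv c$ & & $\neg c$\\
$\wnx_I\alpha$ & $\pv_Ic\to a$,\quad $\pv_I\top\wedge a\to\pv c$,\quad
   $\neg\pv_I\top\to\pv c$ & & $c$\\
\midrule
$\alpha\until_{\le n}\beta$,\ \ $\alpha\since_{\le n}\beta$
   & $D(c,a,b,Z_\mu)$ & same &\\
$\alpha\release_{\le n}\beta$,\ \ $\alpha\trigger_{\le n}\beta$
   & $C(c,a,b,Z_\mu)$ & same &\\
$\alpha\until\beta$ & $D(\pv c,\pv a,\pv b,\{c\})$ & & $c\leftrightarrow b$\\
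$\alpha\release\beta$ & $C(\pv c,\pv a,\pv b,\{c\})$ & & $c\leftrightarrow b$\\
$\alpha\since\beta$ & $D(c,a,b,\{\pv c\})$ & $c\leftrightarrow b$ &\\
$\alpha\trigger\beta$ & $C(c,a,b,\{\pv c\})$ & $c\leftrightarrow b$ &\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tbl:rules} collects the $\eta^*$ columns of the five translation
tables of \citet{dieguez26}, with the correction described next. We interpret
the program over $\A_{\cl(\varphi)}$.\footnote{Two differences of presentation
are harmless. For non-metric unary operators, their tables drop the conjunct
$\pv\top$ and the rule with body $\neg\pv\top$, and write $\pv$ for $\wpv$. This
changes nothing at states $k\ge1$. Their alphabet also has labels for formulas
outside $\cl(\varphi)$. These occur in no rule, so they affect neither
\eqref{eq:main} nor Corollary~\ref{cor:equilibrium}.}

\begin{remark}\label{rem:misprint}
In their Table~1, the first rule for $\wpv_I\alpha$ is printed with
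$\wpv_I\top$ where we have $\pv_I\top$. As $\wpv_I\top$ is always true, the
printed rules force $a$ at $k-1$ whenever $\tau(k)-\tau(k-1)\notin I$. The trace
with two empty states at times $0$ and $2$ is then a model of $\wpv_1p$ that
extends to no model of the program. So the correction is necessary. It makes the
dynamic rules express $c\leftrightarrow\wpv_Ia$, which is the formula used in
their proof.
\end{remark}

\begin{theorem}[Reduction to logic programs; \citealp{dieguez26}]\label{thm:main}
Let $\varphi$ be an admissible formula over $\A$ and let $1\le\lambda<\omega$.
Then, over strict traces,
\begin{equation}\label{eq:main}
  \MHT(\{\varphi\},\lambda)=
  \{\,\N|_\A \mid \N\in\MHT(\{\ell_\varphi\}\cup\eta^*(\varphi),\lambda)\,\},
\end{equation}
and distinct models $\N$ have distinct projections.
\end{theorem}

\begin{corollary}\label{cor:equilibrium}
Under the same assumptions, every theory $\Gamma$ over $\A$ satisfies
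\[
  \MEL(\{\varphi\}\cup\Gamma,\lambda)=
  \{\,\N|_\A \mid
     \N\in\MEL(\{\ell_\varphi\}\cup\eta^*(\varphi)\cup\Gamma,\lambda)\,\}.
\]
\end{corollary}

All that we need to know about the rules is the following.

\begin{lemma}\label{lem:rules}
Let $\varphi$ be admissible. A finite strict trace over $\A_{\cl(\varphi)}$ is a
model of $\eta^*(\varphi)$ iff it is coherent.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:explicit} and~\ref{lem:rules}, each strict trace $\M$ of
length $\lambda$ over $\A$ is the projection of exactly one model $\N$ of
$\eta^*(\varphi)$, and $\ell_\varphi\approx\varphi$ holds in $\N$. Hence
$\N,0\models\ell_\varphi$ iff $\M,0\models\varphi$.
\end{proof}

\paragraph{Arbitrary Intervals.}
The proof of Lemma~\ref{lem:rules} never uses that unfolding decreases the bound
$n$. It only uses that unfolding moves one state towards an end of the trace.
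This lets us handle arbitrary intervals, which \citet{dieguez26} leave as future
work, and drop strictness as well.

For an interval $I$ and $d\in\Nat$, put $I-d=\{i\in\Nat\mid i+d\in I\}$. Call
the nonempty sets of this form the \emph{shifts} of $I$. For each shift $J$, the
set $I/J=\{d\in\Nat\mid I-d=J\}$ is an interval: it is $I$ if $J=\Nat$, and a
singleton otherwise. Now extend the two rows of Table~\ref{tbl:rules} that use
$Z_\mu$ to all $\mu=\alpha\,Q_I\,\beta$ with $I\ne\Nat$, making two changes to
Definition~\ref{def:translation}:
\begin{enumerate}
\item the unfoldings of $\mu$ are the formulas $X_{I/J}(\alpha\,Q_J\,\beta)$,
  for all shifts $J$ of $I$;
\item if $0\notin I$, the argument $b$ is replaced by $\bot$ in $D$ and by
  $\top$ in $C$.
\end{enumerate}
An interval has finitely many shifts, and shifts of shifts are shifts. So the
closure and the resulting program $\eta^+(\varphi)$ are finite.

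\begin{theorem}\label{thm:general}
Let $\varphi$ be any formula and $\Gamma$ any theory over $\A$. Over finite
traces, strict or not, projection is a bijection from the models of
$\{\ell_\varphi\}\cup\eta^+(\varphi)\cup\Gamma$ onto the models of
$\{\varphi\}\cup\Gamma$. The same holds for equilibrium models.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have shown that, on finite strict traces, the corrected program of
\citet{dieguez26} is another way of writing explicit definitions of its labels.
This gives their reduction theorem, its version for equilibrium models and,
after two changes to the rules, a reduction for arbitrary intervals. Finiteness
cannot be dropped for these programs. On an infinite trace, the rules allow the
label of the unsatisfiable formula $\top\until\bot$ to be true everywhere.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:explicit}}

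\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
By Definition~\ref{def:sat}, every connective preserves $\approx$. So
$\mu^\flat\approx\mu$ as soon as $\ell_\alpha\approx\alpha$ for the immediate
subformulas $\alpha$ of $\mu$. This gives the first claim, from right to left
directly and from left to right by structural induction.

A trace with projection $\M$ is therefore coherent exactly when, for all $\mu$
and $k$, it has $\ell_\mu\in H_k$ iff $\M,k\models\mu$, and $\ell_\mu\in T_k$
iff $\M^t,k\models\mu$. This prescribes the fresh atoms uniquely, and
persistence ensures $H_k\subseteq T_k$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:translation}}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Let $\N$ be the trace and $\lambda$ its length. A rule says that, in each world,
its head is true if its body is. Initial rules say so at state $0$, dynamic
rules at all states $k\ge1$, and final rules at state $\lambda-1$. We use
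$a,b,c$ as in Table~\ref{tbl:rules}, and write $a(k)$ for the truth value of $a$
at $k$ in the world under consideration.

\medskip\noindent
\emph{Step 1: if the main connective of $\mu$ is Boolean or unary, the rules for
$\mu$ hold iff $c\approx\mu^\flat$.}

For $\wedge$ and $\vee$ this is immediate. The rules for a unary operator
restate its satisfaction clause. For $\nx_I$ and $\wnx_I$, the dynamic rules at
$k+1$ say that $c(k)=a(k+1)$ if $\tau(k+1)-\tau(k)\in I$. Otherwise they say
that $c(k)$ is false in both worlds for $\nx_I$, and true in both for $\wnx_I$,
as the final rule does for $k=\lambda-1$. For $\pv_I$ and $\wpv_I$, the dynamic
rules at $k$ and the initial rule give the mirror image.

For $\to$, observe that at any state of either world, $a\to b$ is true iff
\[
  \text{(i) $\neg a$ is true,}\quad\text{or (ii) $b$ is true,}\quad
  \text{or (iii) $a$ and $\neg b$ are both false.}
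\]
Each case suffices, by persistence. Conversely, let $a\to b$ be true and let (i)
and (ii) fail. Then $a$ is false because $b$ is, while in $\N^t$ both $a$ and
hence $b$ are true. This is (iii). The last three rules say that each of
(i)--(iii) implies $c$ in both worlds. Since $c$ is persistent, the first rule
says that $c$ implies $a\to b$ in both worlds.

\medskip\noindent
\emph{Step 2: the binary temporal operators.}

Both sides of the lemma include the equivalent conditions of Step~1, so we may
assume them. Fix $\alpha$ and $\beta$, and let $c_n$ be the label of
$\alpha\until_{\le n}\beta$, for those $n\in\Nat\cup\{\omega\}$ for which this
formula is in $\cl(\varphi)$. We show that the rules for all these formulas
together hold iff $c_n\approx a\until_{\le n}b$ for all these $n$.

Fix a world. For $k<\lambda-1$, let $d=\tau(k+1)-\tau(k)$, and put
$\omega-d=\omega$. We claim that the rules say precisely that, for all $n$
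and~$k$,
\begin{equation}\label{eq:recurrence}
  c_n(k)=
  \begin{cases}
    b(k)\vee\bigl(a(k)\wedge c_{n-d}(k+1)\bigr)
         &\text{if $k<\lambda-1$ and $d\le n$,}\\
    b(k) &\text{otherwise.}
  \end{cases}
\end{equation}
By distributivity, $D(c,a,b,Z)$ says that $c$ has the value of
$b\vee(a\wedge\bigvee Z)$. For $n=\omega$, the two lines
of~\eqref{eq:recurrence} are thus the dynamic rules at $k+1$ and the final
rules. For $n<\omega$, Step~1 shows that the label of
$\nx_x(\alpha\until_{\le n-x}\beta)$ is true at $k$ iff $k<\lambda-1$, $x=d$ and
$c_{n-x}(k+1)$ is true. By strictness, $d$ is among the indices $x\in[1..n]$ iff
$d\le n$. This proves the claim.

Given $a$, $b$ and $\tau$, system~\eqref{eq:recurrence} fixes all the $c_n$ at
the last state, and fixes them at $k$ once they are known at $k+1$. So it has
exactly one solution. The truth values of the formulas $a\until_{\le n}b$ are a
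solution. Indeed, $k$ is a witness for $a\until_{\le n}b$ at $k$ iff $b(k)$ is
true. A state $j>k$ is one iff $a(k)$ is true, $d\le n$, and $j$ is a witness
for $a\until_{\le n-d}b$ at $k+1$. Hence~\eqref{eq:recurrence} holds in both
worlds iff $c_n\approx a\until_{\le n}b$ for all $n$.

The other three operators are symmetric. For $\since$, reverse the order of the
states. When $n=\omega$, the mirror image of~\eqref{eq:recurrence} is then given
by the dynamic rules at $k$ and the initial rules. For $\release$ and
$\trigger$, exchange \emph{true} and \emph{false} within the fixed world. (This
is an operation on truth values and does not involve the connective $\neg$.) It
turns $D$ into $C$ by contraposition, preserves $c(k)=b(k)$, and turns the
satisfaction clauses for $\nx,\pv,\until,\since$ into those for
$\wnx,\wpv,\release,\trigger$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

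\begin{proof}[Proof of Corollary~\ref{cor:equilibrium}]
As $\Gamma$ contains no fresh atoms, Theorem~\ref{thm:main} makes projection a
bijection between the strict models of length $\lambda$ of the two theories. By
persistence, $\M\mapsto\M^t$ maps each of these two sets into itself, and it
commutes with projection. In either set, the equilibrium models are the $\M$
whose preimage under this map is $\{\M\}$. So they correspond to each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Admissibility and strictness were used only in Step~2 of the proof of
Lemma~\ref{lem:rules}, so it suffices to redo that step. Let $c_I$ be the label
of $\alpha\until_I\beta$. By Step~1, the label of
$\nx_{I/J}(\alpha\until_J\beta)$ is true at $k$ iff $k<\lambda-1$, $J=I-d$ and
$c_J(k+1)$ is true. The rules, including the unchanged ones for $I=\Nat$,
therefore say that
\[
  c_I(k)=\bigl((0\in I)\wedge b(k)\bigr)\vee\bigl(a(k)\wedge c_{I-d}(k+1)\bigr),
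\]
with the second disjunct omitted if $k=\lambda-1$ or $I-d=\emptyset$. As before,
this system has exactly one solution. The truth values of $a\until_Ib$ solve it:
$k$ is a witness at $k$ iff the first disjunct is true, and for $j>k$ we have
$\tau(j)-\tau(k)\in I$ iff $\tau(j)-\tau(k+1)\in I-d$. The same two symmetries
give the other operators. Thus the finite models of $\eta^+(\varphi)$ are the
coherent traces, and the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:equilibrium} apply with the word ``strict'' deleted.
\end{proof}

\end{document}
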